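\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On uniform convergence of reflected 1D diffusions to a heavy-tailed density: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Manita and Veretennikov states that a certain accelerated Langevin diffusion on the half-line converges to a given heavy-tailed density exponentially fast, uniformly in the starting point. The limit in that statement is incorrect. We show that all its assertions hold for the original equation once the limit is corrected, and for the original density once one term is added to the drift. A single short proof covers both versions, with explicit constants and a weaker tail condition. It uses one inequality both to bound the coupling time and to identify the limit.
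\end{abstract}

\section{Introduction}

In Markov Chain Monte Carlo one is given a density $\pi$ and looks for a Markov process which approaches it at a rate that can be estimated. For polynomial tails the usual Langevin diffusion is slow, so it is natural to make it run faster far from the origin. Manita and Veretennikov \cite[Theorem 1]{MV} proposed such an acceleration on $\R_+=[0,\infty)$ for densities of order $(1+x)^{-m}$, $m>3$, with no quantitative condition on $\pi'$. They assert that their equation has a unique global strong solution, whose law converges to $\pi$ in total variation exponentially fast and uniformly in the initial value. (We refer throughout to the arXiv text.)

\emph{Read literally, that theorem is false}: $\pi$ is never invariant for their equation, see Section \ref{sec21}. Either the limit or the equation has to change. We prove both corrected statements, keeping every other assertion of the theorem and allowing all $m>1$.

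There are three established approaches to results of this kind. The argument in \cite{MV} uses a random time change, mixing bounds, all moments of a hitting time, and Harnack's inequality. The Lyapunov function approach \cite{DMT,FR,Sandric} requires irreducibility, aperiodicity and petite sets. The shortest approach, and the closest to ours, couples ordered copies of the process at the origin. It is due to Lund, Meyn and Tweedie \cite{LMT} and, for uniform convergence, to Mao \cite{Mao02,Mao06}; see also \cite{Sarantsev,MW}. To obtain our theorem in that way one needs an order-preserving coupling, a hitting time estimate and, separately, the identification of the invariant measure. The last of these is the step that fails in \cite{MV}.

Our simplification of the coupling proof is to dispense with that separate step. The inequality which bounds the hitting time (Lemma \ref{lem}) also gives the limit, and invariance follows from convergence. No stationary process, forward equation, reversibility, comparison theorem or ergodic theorem is needed. The individual tools are not new. Meeting at the origin and passing from a bounded mean hitting time to a uniform rate come from \cite{LMT,Mao02}, the test for explosion is Khasminskii's \cite{Kh}, and contraction of oscillations is Dobrushin's classical device. Computing time averages from a Poisson equation is also classical; see \cite{GW} for reflected diffusions.

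Section 2 reviews two ways of accelerating the Langevin diffusion and explains the error. Section 3 states the result, and Section 4 proves it.

\section{Quick review: two recipes of acceleration on $\R_+$}

For a strictly positive probability density $\pi\in C^2(\R_+)$ put
\[
b=\frac{\pi'}{2\pi},\qquad F(x)=1+\int_0^x\frac{dy}{\pi(y)},\qquad f=\sqrt F .
\]
The Langevin diffusion has generator $\frac12h''+bh'=(\pi h')'/(2\pi)$ and is reflected at zero.

\subsection{Recipe 1: change of time only}\label{sec21}

In \cite{MV} this generator is multiplied by $F$, which gives the equation
\begin{equation}\label{r1}
dX_t=f(X_t)\,dW_t+F(X_t)b(X_t)\,dt+d\phi_t ,
\end{equation}
where $\phi$ is the reflection term. Its generator is $Lh=F\,(\pi h')'/(2\pi)$. Take $h\in C^2(\R_+)$ with compact support, $h(0)=1$ and $h'(0)=0$. Since $F'\pi=1$,
\begin{equation}\label{flux}
\int_0^\infty (Lh)\,\pi\,dx=\frac12\int_0^\infty F\,(\pi h')'\,dx
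=-\frac12\int_0^\infty F'\pi h'\,dx=\frac12 .
\end{equation}
If $\pi$ were invariant, It\^o's formula would give
\[
0=\E_\pi h(X_t)-\E_\pi h(X_0)=\int_0^t\E_\pi Lh(X_s)\,ds=\frac t2 .
\]
So $\pi$ is not invariant for \eqref{r1}. Step 4 of the proof in \cite{MV} correctly shows that $\frac12(F\pi)'-Fb\pi$ is constant. Reflection at zero requires this constant to vanish, however, and it equals $1/2$. We shall see that the invariant density is proportional to $\pi/F$, as is usual for a time change.

\subsection{Recipe 2: change of time with a drift correction}

To keep the target $\pi$, add $F'/2=1/(2\pi)$ to the drift:
\begin{equation}\label{r2}
dX_t=f(X_t)\,dW_t+\Big(Fb+\frac1{2\pi}\Big)(X_t)\,dt+d\phi_t .
\end{equation}
This correction is familiar from tempered Langevin diffusions \cite{ST,FR,MX}, where $F$ is a power of $\pi$. Here we keep the function $F$ of \cite{MV}.

\section{The setting \& main result}

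Assume that, for some $c\in(0,1]$ and $m>1$,
\begin{equation}\label{tails}
c(1+x)^{-m}\le\pi(x)\le c^{-1}(1+x)^{-m},\qquad x\ge0 .
\end{equation}
We treat \eqref{r1} and \eqref{r2} together, as the cases $\theta=0$ and $\theta=1$ of
\begin{equation}\label{sde}
dX_t=f(X_t)\,dW_t+\Big(Fb+\frac\theta{2\pi}\Big)(X_t)\,dt+d\phi_t,\qquad X_0=\xi\ge0 .
\end{equation}
A solution is a continuous adapted pair $(X,\phi)$ with $X\ge0$, where $\phi$ starts at $0$, is non-decreasing, and grows only when $X=0$. It is non-sticky if $\int_0^\infty1(X_s=0)\,ds=0$ a.s. We write $X^\xi$ to show the initial value, and $\mu^\xi_t$ for the law of $X^\xi_t$. Put
\[
\rho=\pi F^{\theta-1},\qquad
\mu(dx)=\frac{\rho(x)\,dx}{\int_0^\infty\rho(y)\,dy},\qquad
M=2\int_0^\infty\pi\ln F\,dx .
\]
The measure $\mu$ is well defined because $0<\rho\le\pi$. By \eqref{tails} we have $1+cx\le F(x)\le c^{-1}(1+x)^{m+1}$. Since $\int_0^\infty(1+x)^{-m}\ln(1+x)\,dx=(m-1)^{-2}$, it follows that
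\begin{equation}\label{M}
0<M\le2\ln\frac1c+\frac{2(m+1)}{c\,(m-1)^2}.
\end{equation}
Below $\|g\|=\sup|g|$ and $\osc g=\sup g-\inf g$. The total variation norm $\|\nu\|_{TV}$ of a finite signed measure on $\R_+$ equals the supremum of $|\nu(g)|$ over continuous $g$ with $\|g\|\le1$.

\begin{theorem}\label{thm}
Let a probability density $\pi\in C^2(\R_+)$ satisfy \eqref{tails} with $m>1$, and let $\theta\in\{0,1\}$. Then \eqref{sde} has a pathwise unique strong solution defined for all $t\ge0$. This solution is non-sticky, $\mu$ is its only invariant probability measure, and
\begin{equation}\label{rate}
\sup_{\xi\ge0}\|\mu_t^\xi-\mu\|_{TV}\le2\exp\Big(1-\frac t{eM}\Big),\qquad t\ge0 .
\end{equation}
\end{theorem}

For $\theta=0$ the process is exactly that of \cite{MV}. For $\theta=1$ the limit is exactly $\pi(x)\,dx$. In the range $m>3$ of \cite{MV}, inequality \eqref{M} gives $M\le4/c$, so the bound $Ce^{-\lambda t}$ holds with $C=2e$ and $\lambda=c/(4e)$.

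Besides standard stochastic calculus, we use only the basic existence theorem for reflected equations:
\begin{quote}
An SDE on $\R_+$ with reflection at zero and locally Lipschitz coefficients has a pathwise unique strong solution up to the time $\lim_N\tau_N$, where $\tau_N=\inf\{t:X_t\ge N\}$. If this time is a.s.\ infinite for every $\xi$, then the solution is a Markov process, with semigroup $P_tg(\xi)=\E g(X^\xi_t)$.
\end{quote}
See \cite{Sk} or \cite[Theorem 4.1]{Tanaka} for Lipschitz coefficients; the local version follows by freezing the coefficients beyond $N$. It applies to \eqref{sde}, whose coefficients are $C^1$.

\section{Proof of Theorem \ref{thm}}

\noindent{\bf Step 1. The Poisson equation.}
Put $p=\pi F^\theta$. Since $F'=1/\pi$, the generator of \eqref{sde} is
\[
Lh=\frac F2\,h''+\Big(Fb+\frac\theta{2\pi}\Big)h'=\frac{(ph')'}{2\rho}.
\]
Hence, for bounded continuous $g$ and for $a=0$ or $a=\infty$, the $C^2$ function
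\begin{equation}\label{h}
h(x)=\int_0^x\frac2{p(y)}\int_a^yg(z)\rho(z)\,dz\,dy
\end{equation}
solves $Lh=g$. Let $N>\xi$ and let $\tau$ be a bounded stopping time. It\^o's formula gives
\begin{equation}\label{ito}
\E h(X_{\tau\wedge\tau_N})-h(\xi)=\E\int_0^{\tau\wedge\tau_N}g(X_s)\,ds,
\end{equation}
provided that the reflection term $h'(0)\,\phi_{\tau\wedge\tau_N}$ vanishes.

\medskip\noindent{\bf Step 2. No explosion, no sticking.}
Take $a=0$ and $g=1$, so that $h\ge0$ and $h'(0)=0$. Then \eqref{ito} with $\tau=t$ yields
\[
h(N)\,\P(\tau_N\le t)\le h(\xi)+t .
\]
Since $1/p\ge(\ln F)'$, we have $h'\ge2\big(\int_0^1\rho\big)(\ln F)'$ on $[1,\infty)$, and so $h(N)\to\infty$. Thus $\tau_N\to\infty$ a.s., and the unique strong solution is global. By the occupation times formula, $\int_0^\infty1(X_s=0)\,d\langle X\rangle_s=0$. As $d\langle X\rangle_s=F(X_s)\,ds$ and $F(0)=1$, the solution is non-sticky.

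\medskip\noindent{\bf Step 3. The main inequality.}
Let $T^\xi=\inf\{t\ge0:X^\xi_t=0\}$.

\begin{lemma}\label{lem}
Let $g$ be bounded and continuous, and let $\tau$ be a bounded stopping time. If either $\tau\le T^\xi$ or $\mu(g)=0$, then
\[
\Big|\E\int_0^\tau g(X^\xi_s)\,ds\Big|\le M\|g\| .
\]
\end{lemma}

\begin{proof}
Take $a=\infty$ in \eqref{h}. In the first case $\phi_\tau=0$, and in the second $h'(0)=0$, so \eqref{ito} holds in both. Since $F^{\theta-1}$ is non-increasing,
\[
|h'(y)|\le\frac{2\|g\|\,F^{\theta-1}(y)}{p(y)}\int_y^\infty\pi(z)\,dz
=2\|g\|\,(\ln F)'(y)\int_y^\infty\pi(z)\,dz .
\]
By Fubini's theorem and $F(0)=1$, we get $\osc h\le\int_0^\infty|h'|\,dy\le M\|g\|$. This bounds the modulus of the left side of \eqref{ito}. Let $N\to\infty$ on the right side, using bounded convergence.
\end{proof}

\noindent{\bf Step 4. Contraction.}
The first case of the Lemma, with $g=1$ and $\tau=t\wedge T^y$, gives $\P(T^y>t)\le M/t$ for all $y\ge0$ and $t>0$.

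Let $x<y$, and drive $X^x$ and $X^y$ by the same Wiener process. On $\{T^y\le t\}$ the continuous function $X^y-X^x$ is positive at time $0$ and non-positive at time $T^y$, so the paths meet by time $t$. They agree from their first meeting on. Indeed, following $X^x$ until then and $X^y$ afterwards gives a solution started at $x$, which equals $X^x$ by pathwise uniqueness. Thus $\P(X^x_t\ne X^y_t)\le M/t$, and for every bounded Borel $g$,
\[
\osc P_tg\le\frac Mt\,\osc g .
\]
So each time interval of length $eM$ divides the oscillation by at least $e$. Since no $P_s$ increases it,
\begin{equation}\label{osc}
\osc P_tg\le e^{-\lfloor t/(eM)\rfloor}\osc g\le2\|g\|\,e^{1-t/(eM)},\qquad t\ge0 .
\end{equation}

\medskip\noindent{\bf Step 5. The limit.}
Fix $\xi$, $t$ and a bounded continuous $g$. By the second case of the Lemma, applied to $g-\mu(g)$, the integral $\int_0^S\big(P_sg(\xi)-\mu(g)\big)\,ds$ is bounded in $S$. Therefore
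\[
\mu(g)=\lim_{S\to\infty}\frac1S\int_t^{t+S}P_sg(\xi)\,ds .
\]
For $s\ge t$, the number $P_sg(\xi)=P_{s-t}(P_tg)(\xi)$ lies in $[\inf P_tg,\ \sup P_tg]$. Hence $\mu(g)$ lies in this interval too, and
\[
|P_tg(\xi)-\mu(g)|\le\osc P_tg .
\]
Together with \eqref{osc}, this proves \eqref{rate}.

Letting $t\to\infty$ in $\mu^\xi_{t+s}=\mu^\xi_tP_s$ shows that $\mu$ is invariant. If $\nu$ is any invariant probability measure, then $\nu=\int\mu^\xi_t\,\nu(d\xi)\to\mu$, so $\nu=\mu$. \hfill$\square$

\begin{remark}
Condition \eqref{tails} served only to give $M<\infty$ and $F(x)\to\infty$. The latter always holds, because $x^2\le\int_0^x\pi\cdot\int_0^x\pi^{-1}\le F(x)$. So Theorem \ref{thm} is valid for every strictly positive $C^2$ density with $\int\pi\ln F<\infty$.
\end{remark}

\begin{remark}
We have not optimised the exponent. For sharper rates see \cite{Mao06}, and also \cite[Corollary 3.1]{MW}, where the best rate is identified with the spectral gap.
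\end{remark}

\begin{remark}
Recipe 1 cannot be saved by another choice of a smooth positive $F$. By the computation in \eqref{flux}, invariance of $\pi$ requires $\int F'\pi h'\,dx=0$ for all compactly supported $h\in C^2(\R_+)$ with $h'(0)=0$, and this forces $F$ to be constant. Thus the obstruction noted for birth--death processes in \cite[Remark 3]{MV} is present for reflected diffusions as well.
\end{remark}

\end{document}
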